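# Energized Fabrics: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energization modifies a second-order system so that it conserves a chosen energy. The main theorem of Ratliff et al. asserts that an energized system, once damped and forced by a potential, always converges to a Karush–Kuhn–Tucker (KKT) point. This is false as printed, so we prove a corrected version. Under the original hypotheses, with a positive definite metric, every interior limit point of a trajectory with bounded position and velocity is a critical point of the potential. A boundary limit point is stationary along the boundary if the energization coefficient stays bounded near it. If in addition the stationary set is totally disconnected, the trajectory converges, and a braking condition gives the KKT sign at a boundary limit. The core of the proof is the energy balance and one scalar inequality, which serves both the interior and the boundary. Four examples show that none of the four added restrictions can simply be dropped.

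## I. Introduction

Optimization fabrics, introduced by Ratliff, Van Wyk, Xie, Li and Rana [1], separate how a robot moves from where it must go. A second-order equation describes the behavior and a potential describes the goal. *Energization* adjusts the acceleration along the direction of motion so that the equation conserves an energy. The result that justifies this design is the theorem on energized fabrics [1, Theorem III.18]: for an unbiased equation and a suitable energy, every damped and forced trajectory converges to a KKT point of the potential.

The original proof passes through a characterization of general fabrics, a proposition on conservative fabrics, and eight appendix results. Much of this work tracks a metric-weighted projection. We give a direct argument. Damping makes the speed square integrable, so a trajectory spends arbitrarily long intervals near each of its limit points. Near a nonstationary point the potential accelerates it steadily in one direction. This is incompatible with bounded velocity.

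We do not prove the theorem at its printed strength, because at that strength it is false. Theorem III.8 recovers the printed conclusion under the following restrictions. Each is matched by a counterexample.

| Restriction | What can happen without it |
|---|---|
| Position and velocity are bounded | There is no limit (Example V.1) |
| The stationary set is totally disconnected | The trajectory spirals forever (Example V.2) |
| The energization coefficient is bounded near boundary limit points | The limit is not stationary (Example V.3) |
| The system brakes at a boundary limit | The multiplier has the wrong sign (Example V.4) |

The first two restrictions are familiar from damped gradient systems. The last two are vacuous when there is no boundary. The generator and the Lagrangian need not be homogeneous.

### A. Related work: Energy arguments with and without a boundary

Energization and its energy balance come from [1]. Xie et al. [2, Section III-D] give a short stability argument for Finsler energies without a boundary analysis. Like [1], it infers that velocity and acceleration tend to zero from a decreasing energy that is bounded below, which needs further justification. Van Wyk et al. [3] treat constraints by contact forces in place of barriers. Ratliff and Van Wyk [4] reformulate the theory in the unconstrained setting.

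For related motion policies, Cheng et al. [5] and Bylard et al. [6] use LaSalle's invariance principle. Its usual form needs a continuous vector field on a compact invariant set. Here the acceleration can be singular at the boundary, and it is discontinuous at rest when the metric depends on direction.

The closest analysis is that of Laraki and Mertikopoulos [7], for inertial dynamics with friction in barrier metrics on a simplex. They prove that the velocity tends to zero and that limits of interior orbits are restricted equilibria. The principle that a trajectory cannot linger where the force is nonzero belongs to that literature, as does the use of coordinates that flatten a barrier metric. Our simplification is inequality (6), which absorbs all velocity-dependent terms into the dissipation. With it we need no projection lemmas, no invariance principle, no Barbalat lemma, and no preliminary proof that the velocity or acceleration tends to zero.

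Nonconvergence of bounded damped gradient trajectories is known [8], [9], and our spiral follows the gradient-flow example of Palis and de Melo [10]. For classical damped systems, Łojasiewicz-type conditions offer another route to convergence [11]. None of the cited results is used in our proofs.

## II. Specs and energization

As in [1], we work in coordinates. Let $\mathcal X\subset\mathbb R^n$ be the closure of a connected open set with smooth, possibly empty, boundary. A *state* is a pair $(x,v)\in\operatorname{int}\mathcal X\times\mathbb R^n$. A *spec* $(M,f)$ stands for the equation $M\ddot x+f=0$.

A Lagrangian $\mathcal L_e(x,v)$ defines a spec $(M_e,f_e)$ and an energy $\mathcal H_e$ by

$$M_e=\partial^2_{vv}\mathcal L_e,\qquad f_e=(\partial_{vx}\mathcal L_e)v-\partial_x\mathcal L_e,\qquad \mathcal H_e=v^T\partial_v\mathcal L_e-\mathcal L_e .$$

The *energization* of a generator $\ddot x+h(x,\dot x)=0$ is the spec $\big(M_e,\,M_e(h+\alpha v)\big)$, where

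$$\alpha=\frac{v^T(f_e-M_eh)}{v^TM_ev}\quad(v\ne0),\qquad \alpha(x,0)=0. \tag{1}$$

This is the spec of [1, Proposition III.16], written without the projection. Forcing it by a potential $\psi$ and damping it by a matrix $B(x,v)$ gives

$$\ddot x=-M_e^{-1}\partial\psi-r,\qquad r=h+\alpha\dot x+M_e^{-1}B\dot x. \tag{2}$$

## III. Optimization fabrics

### A. Unbiased specs and the standing hypotheses

**Definition III.1 (Stationary points).** For $x_*\in\mathcal X$, let $\mathcal T_*$ be $\mathbb R^n$ if $x_*$ is interior, and the tangent space of $\partial\mathcal X$ otherwise. Let $\Pi_*$ be the orthogonal projection onto $\mathcal T_*$. The point is *stationary* if $\Pi_*\partial\psi(x_*)=0$. It is a *KKT point* if it is stationary and, in the boundary case, $\partial\psi(x_*)$ is zero or points into $\mathcal X$.

**Definition III.2 (Vanishing at rest).** A function of the state *vanishes at rest at $x_*$* if it tends to zero as $(x,v)\to(x_*,0)$, and is bounded for $x$ near $x_*$ and $v$ in any bounded set.

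The standing hypotheses are as follows.

- **(H1) Energy.** $\mathcal L_e$ is smooth, or it is a Finsler energy, meaning that it is smooth and positive for $v\neq0$ and positively homogeneous of degree 2 in $v$. The metric $M_e$ is positive definite and $\mathcal H_e$ is bounded below.
- **(H2) No bias.** At every $x_*\in\mathcal X$, both $\Pi_*f_e$ and $\Pi_*h$ vanish at rest.
- **(H3) Alignment.** $M_e^{-1}$ is bounded on bounded sets of states. Every subsequential limit of $M_e^{-1}$ as $(x,v)\to(x_*,0)$ maps $\mathcal T_*$ onto itself.

In the Finsler case we set $f_e(x,0)=0$ and $M_e(x,0)=M_e(x,v_0)$ for a fixed $v_0\ne0$. By (H1), $M_e$ and $M_e^{-1}$ are bounded near each interior point for bounded $v$. So (H3) is a condition only at the boundary.

**Remark III.3.** These are the hypotheses of [1, Theorem III.18], expressed by limits of states instead of limits along curves. Hypothesis (H2) comes from Definitions III.5 and III.6 there. As in the proofs of [1], a convergent curve is understood to have velocity tending to zero. Hypothesis (H3) comes from Definitions III.5 and III.17 and the note after Definition III.5. That note lets the metric blow up in the normal direction but not in tangential directions. Positive definiteness is implicit in [1], which takes $M_e^{1/2}$ and divides by $v^TM_ev$.

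The paper [1] also assumes that $(M_e,f_e)$ and $(I,h)$ are *interior*, meaning that their solutions never reach the boundary. Our proof does not use this, but all our counterexamples satisfy it.

**Definition III.4 (Dampers and trajectories).** A *damper* is a matrix field $B$ such that, on each bounded set of states, $M_e^{-1}B$ is bounded and $v^TBv\ge b\|v\|^2$ for some $b>0$. A *trajectory* is a curve $x:[0,\infty)\to\operatorname{int}\mathcal X$ with locally Lipschitz velocity that satisfies (2) almost everywhere. It is *bounded* if $x$ and $\dot x$ are bounded.

Dampers include every $B$ that is continuous and positive definite up to the boundary, which is how we read the smooth dampers of [1]. They also include $B=\beta M_e$ with constant $\beta>0$.

In this language, the printed theorem claims that every trajectory converges to a KKT point, for every smooth potential and every smooth positive definite $B$.

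### B. Conservation and dissipation

**Lemma III.5 (Energy balance).** *Assume (H1). Let $\psi\in C^1(\mathcal X)$ and let $B$ be a damper. Along every trajectory,*

$$\tfrac{d}{dt}(\mathcal H_e+\psi)=-\dot x^TB\dot x\quad\text{almost everywhere}. \tag{3}$$

*If the trajectory is bounded, then $\dot x^TB\dot x$ and $\|\dot x\|^2$ are integrable on $[0,\infty)$.*

*Proof.* The chain rule gives

$$\dot{\mathcal H}_e=\dot x^T\big(\tfrac{d}{dt}\partial_v\mathcal L_e-\partial_x\mathcal L_e\big)=\dot x^T(M_e\ddot x+f_e).$$

For a Finsler energy at $\dot x=0$, the two ends of this identity are both zero, since $\mathcal H_e=\mathcal L_e$ has zero differential there. Substitute (2). By (1), $\dot x^T\big(f_e-M_e(h+\alpha\dot x)\big)=0$, which leaves (3).

On a bounded trajectory, $\mathcal H_e+\psi$ is bounded below and $\dot x^TB\dot x\ge b\|\dot x\|^2$. Integrating (3) proves the last claim. ∎

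**Remark III.6.** The undamped spec is frictionless in the following sense. By (H2), $\partial_x\mathcal H_e(x,0)=f_e(x,0)=0$, so $\mathcal H_e(x,0)$ is constant. Also $\frac{d}{ds}\mathcal H_e(x,sv)=s\,v^TM_e(x,sv)v>0$ for $s>0$ and $v\ne0$. With $B=0$ and $\psi=0$, the same calculation as in the lemma shows that $\mathcal H_e$ is conserved. A solution that starts in motion therefore never tends to a state of rest in the interior.

### C. Energized fabrics

The next definition is needed only for the sign of the multiplier at a boundary limit.

**Definition III.7 (Braking).** Near $x_*\in\partial\mathcal X$, write $\mathcal X=\{y\ge0\}$ with $y$ smooth and $\partial y\ne0$. Put $u=\log y$, and let

$$a_0=v^T(\partial^2u)v-\partial u^Tr$$

be the value of $\ddot u$ under (2) without the potential. The system *brakes at $x_*$* if, for some such $y$ and constants $\beta,C>0$, all states with $x$ near $x_*$ satisfy

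$$a_0\ge-\beta\,\partial u^Tv-C\,v^TBv, \tag{4}$$

$$\|M_e^{-1}\partial y\|\le C\,\partial y^TM_e^{-1}\partial y. \tag{5}$$

Condition (4) asks for linear friction in the coordinate $u$, up to an error paid for by dissipation. Condition (5) is a quantitative form of alignment. Neither involves $\psi$. Corollary IV.2 verifies both for a logarithmic barrier.

**Theorem III.8 (Energized fabrics, corrected).** *Assume (H1)–(H3). Let $\psi\in C^1(\mathcal X)$, let $B$ be a damper, and let $x(t)$ be a bounded trajectory. Suppose that each limit point on $\partial\mathcal X$, if there is any, has a neighborhood in which $\alpha(x(t),\dot x(t))$ stays bounded. Then:*

*(a) Every limit point of $x(t)$ is stationary.*

*(b) If the stationary set is totally disconnected, for example discrete, then $x(t)$ converges.*

*(c) If $x(t)\to x_*$, and either $x_*$ is interior or the system brakes at $x_*$, then $x_*$ is a KKT point.*

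*Proof.* **(a)** Let $x_*$ be a limit point. Put $g=\partial\psi(x_*)$ and $w=\Pi_*g$, and suppose $w\ne0$. We estimate the two terms of $w^T\ddot x$ given by (2).

First, $w^Tr$ vanishes at rest at $x_*$ on the states of the trajectory. For $w^Th$ this is (H2), and for the damping term it holds because $M_e^{-1}B$ is bounded. For $\alpha v$ it follows from the assumed bound on $\alpha$ if $x_*\in\partial\mathcal X$. If $x_*$ is interior, it follows from (H2), because (1) gives

$$\|\alpha v\|\le\|M_e^{-1}\|\,\|f_e-M_eh\|.$$

Second, $w^TM_e^{-1}\partial\psi$ is bounded along the trajectory, and its lower limit as $(x,v)\to(x_*,0)$ is positive. Indeed, that lower limit equals $w^TNg$ for some subsequential limit $N$ of $M_e^{-1}$. The matrix $N$ is symmetric positive semidefinite, and $0\ne Nw\in\mathcal T_*$ by (H3). Hence $w^TNg=w^TNw>0$.

So there are $c,\delta,K>0$ such that, while $\|x-x_*\|\le\delta$, we have $w^T\ddot x\le-c$ when $\|\dot x\|\le\delta$ and $w^T\ddot x\le K$ otherwise. With $D=(K+c)/\delta^2$, both cases give

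$$w^T\ddot x\le-c+D\|\dot x\|^2\qquad\text{for almost every $t$ with }\|x(t)-x_*\|\le\delta. \tag{6}$$

Let $R=\sup_t|w^T\dot x|$ and fix $\tau>2R/c$. Choose $t_k\to\infty$ with $x(t_k)\to x_*$. By Lemma III.5,

$$\varepsilon_k=\int_{t_k}^\infty\|\dot x\|^2dt\to0.$$

By Cauchy–Schwarz, $x$ moves at most $\sqrt{\tau\varepsilon_k}$ during $[t_k,t_k+\tau]$. For large $k$ we may therefore integrate (6) over this interval, obtaining

$$-2R\le-c\tau+D\varepsilon_k.$$

Letting $k\to\infty$ contradicts the choice of $\tau$.

**(b)** The set of limit points is the nested intersection of the compact connected sets $\overline{x([t,\infty))}$. It is therefore nonempty and connected. By (a) it is a single point, so the bounded curve $x(t)$ converges.

**(c)** The interior case is (a). At the boundary, (a) gives $\partial\psi=\lambda\,\partial y+e$ for a constant $\lambda$, where $e\to0$ as $x\to x_*$. Suppose $\lambda<0$. For large $t$, (5) gives

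$$\partial y^TM_e^{-1}\partial\psi\le(\lambda+C\|e\|)\,\partial y^TM_e^{-1}\partial y\le0.$$

Thus $\ddot u=a_0-y^{-1}\partial y^TM_e^{-1}\partial\psi\ge a_0$, and (4) yields

$$\ddot u+\beta\dot u\ge-C\,\dot x^TB\dot x.$$

The right side is integrable, so $\dot u+\beta u\ge-A$ for some constant $A$ and all large $t$. Then $u$ increases whenever $u<-A/\beta$, so $u$ is bounded below. This contradicts $y\to0$. Hence $\lambda\ge0$. ∎

The bound on $\alpha$ was used only at the limit point under study. Interior limit points of bounded trajectories are therefore critical under (H1)–(H3) alone.

**Remark III.9 (Manifolds).** Identity (3) is independent of coordinates, and the estimates near a limit point take place in one chart. The proof therefore applies on a manifold. One reads the hypotheses in charts, measures speed with any Riemannian metric, and replaces "bounded" by "relatively compact in the tangent bundle."

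**Remark III.10 (General fabrics).** The interior criterion behind [1, Theorem III.9] needs no energy. Let $(M,f)$ be continuous with $M$ invertible, and suppose a forced solution satisfies $(x,\dot x)\to(x_*,0)$ with $x_*$ interior. Its acceleration has a limit, which must be zero, so $\partial\psi(x_*)=-f(x_*,0)$. Conversely, any point satisfying this equation is an equilibrium. So such limits are critical for every potential exactly when $f(\cdot,0)=0$.

## IV. Geometric fabrics

A *geometric fabric* is the energization, by a Finsler energy, of a generator that is positively homogeneous of degree 2 in velocity. In this setting the assumptions on the trajectory can be replaced by assumptions on the design.

### A. Geometric fabrics without a boundary

**Corollary IV.1.** *Let $\mathcal X=\mathbb R^n$. Let $\mathcal L_e$ be a Finsler energy with positive definite metric, and let $h$ be continuous and positively homogeneous of degree 2 in $v$. Suppose $\psi\in C^1$ has bounded sublevel sets and isolated critical points. Then, for any damper, every trajectory converges to a critical point.*

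*Proof.* Over any bounded set of positions, homogeneity shows that $f_e$ and $h$ are $O(\|v\|^2)$, and that $\mathcal H_e=\mathcal L_e\ge c\|v\|^2$ for some $c>0$. So (H1)–(H3) hold. By (3), position is bounded, and then so is velocity. Apply Theorem III.8. ∎

### B. Bending a logarithmic barrier

On $\mathcal X=\{(y,z)\in\mathbb R\times\mathbb R^{n-1}:y\ge0\}$, consider

$$\mathcal L_e=\tfrac12\Big(\frac{\dot y^2}{y^2}+\|\dot z\|^2\Big),\qquad M_e^{-1}=\operatorname{diag}(y^2,I),\qquad M_e^{-1}f_e=\Big(-\frac{\dot y^2}{y},\,0\Big). \tag{7}$$

This energy satisfies (H1), (H3) and its part of (H2). Its equations of motion are $\ddot u=0$ and $\ddot z=0$, where $u=\log y$, so it is interior. Write $\|v\|_e^2=v^TM_ev$.

**Corollary IV.2.** *Take the energy (7) and $B=\beta M_e$ with constant $\beta>0$. Let $h=M_e^{-1}f_e+k$ satisfy (H2), with $\|k\|_e\le C\|v\|_e^2$. Suppose $\psi\in C^1(\mathcal X)$ has bounded sublevel sets and isolated stationary points. Then every trajectory converges to a KKT point.*

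*Proof.* By (3), $x$ and $\|\dot x\|_e$ are bounded, so the trajectory is bounded. By (1) and Cauchy–Schwarz, $|\alpha|\le C\|v\|_e$, which is bounded along it. Since $|k_y/y|\le\|k\|_e$ and $|\dot u|\le\|v\|_e$,

$$a_0=-k_y/y-(\alpha+\beta)\dot u\ge-\beta\dot u-2C\|v\|_e^2.$$

This is (4), with constant $2C/\beta$. Condition (5) holds because $M_e^{-1}\partial y=y^2\partial y$. Apply Theorem III.8. ∎

## V. Counterexamples on the line and in the plane

Each example satisfies the hypotheses of [1, Theorem III.18]. In each, $B=I$ and the potential is smooth and bounded below.

**Example V.1 (Escape).** On $\mathbb R$, take $\mathcal L_e=\frac12\dot x^2$, $h=0$ and $\psi=\arctan x$. There is no KKT point to converge to.

**Example V.2 (A spiral).** On $\mathbb R^2$, take $\mathcal L_e=\frac12\|\dot x\|^2$ and $h=0$. The appendix constructs a smooth, compactly supported potential with a bounded trajectory whose limit points fill the unit circle.

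**Example V.3 (A nonstationary boundary limit).** Take (7) with $n=2$. Let $\chi$ be smooth, supported in $[-2,-\frac12]$, with $\chi(-1)=1$. Set

$$h=\Big(-\frac{\dot y^2}{y}+(1+y^2)\,\chi(\dot y/y),\ 0\Big).$$

The generator reads $\ddot u=-(y+1/y)\chi(\dot u)$ and $\ddot z=0$. Since $\dot u$ changes only within $[-2,-\frac12]$, it stays bounded, so the generator is interior. It satisfies (H2), because its tangential component is zero and the $\chi$ term vanishes near every interior state of rest.

Let $\psi=\frac12(y-1)^2+z$ for $z\ge0$, extended smoothly so as to be bounded below. Along the curve $y=z=e^{-t}$ we have $\alpha=1/y$ and

$$\ddot x=(y,y),\qquad h=(1-y+y^2,\,0),$$

$$\alpha\dot x=(-1,-1),\qquad M_e^{-1}(\partial\psi+\dot x)=(-y^2,\,1-y).$$

These four vectors sum to zero, so the curve is a bounded trajectory. It converges to the origin, where $\partial_z\psi=1$.

Here energization converts a normal acceleration into a tangential force that cancels the gradient. The tangential component of $M_e(h+\alpha\dot x)$ equals $-1$ all along the curve. So the example also refutes [1, Lemma C.8], which asserts that energization preserves unbiasedness.

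**Example V.4 (The wrong sign).** Take (7) with $n=1$, and let $h=-\dot y^2/y$, so that $\alpha=0$. This is a geometric fabric. The potential $\psi=\frac13y^3-y$ is strictly convex on $[0,\infty)$, and its only KKT point is $y=1$. Equation (2) is

$$\ddot y-\frac{\dot y^2}{y}+y^2(\dot y+y^2-1)=0.$$

The curve $y=1/(2e^t-1)$ satisfies $\dot y=-y(1+y)$. Hence

$$\ddot y-\dot y^2/y=y^2(1+y),\qquad \dot y+y^2-1=-(1+y),$$

and the curve is a bounded trajectory. It converges to $y=0$, where $\psi'(0)=-1$. This point is a strict local maximum of $\psi$ on $\mathcal X$.

Every hypothesis of Theorem III.8 holds here except braking. The metric grows so fast that bounded damping fails to stop the motion in $u$. With $B=\beta M_e$, Corollary IV.2 rules this out.

## VI. Conclusions

Under the hypotheses of [1], the energy balance and inequality (6) show that all interior limit points of bounded trajectories are critical. The same inequality gives stationarity at the boundary when the energization coefficient stays bounded there. A totally disconnected stationary set then gives convergence, and braking gives the KKT sign. The examples show that these restrictions cannot be omitted, though we do not claim that they are the weakest possible.

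## References

[1] N. D. Ratliff, K. Van Wyk, M. Xie, A. Li and M. A. Rana. Optimization fabrics for behavioral design. arXiv:2010.15676, 2020.

[2] M. Xie et al. Geometric fabrics for the acceleration-based design of robotic motion. arXiv:2010.14750, 2020.

[3] K. Van Wyk et al. Geometric fabrics: Generalizing classical mechanics to capture the physics of behavior. arXiv:2109.10443, 2021.

[4] N. Ratliff and K. Van Wyk. Fabrics: A foundationally stable medium for encoding prior experience. arXiv:2309.07368, 2023.

[5] C.-A. Cheng et al. RMPflow: A computational graph for automatic motion policy generation. arXiv:1811.07049, 2018.

[6] A. Bylard, R. Bonalli and M. Pavone. Composable geometric motion policies using multi-task pullback bundle dynamical systems. arXiv:2101.01297, 2021.

[7] R. Laraki and P. Mertikopoulos. Inertial game dynamics and applications to constrained optimization. arXiv:1305.0967, 2013.

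[8] H. Attouch, X. Goudou and P. Redont. The heavy ball with friction method, I. The continuous dynamical system. *Commun. Contemp. Math.* 2, 2000.

[9] M. A. Jendoubi and P. Poláčik. Non-stabilizing solutions of semilinear hyperbolic and elliptic equations with damping. *Proc. Roy. Soc. Edinburgh Sect. A* 133, 2003.

[10] J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems.* Springer, 1982.

[11] P. Bégout, J. Bolte and M. A. Jendoubi. On damped second-order gradient systems. *J. Differential Equations* 259, 2015.

## Appendix: The potential of Example V.2

Identify the plane with $\mathbb C$. On the annulus $1<|x|<2$, use coordinates $x=(1+1/s)e^{i\theta}$ with $s>1$. Let $\gamma(t)$ be the spiral $s=\theta=\log t$.

Let $F(s)$ and $G(s)$ be the inner products of $-\ddot\gamma-\dot\gamma$ with $\partial x/\partial s$ and $\partial x/\partial\theta$, respectively, at time $t=e^s$. Each has the form $e^{-s}p(1/s)+e^{-2s}q(1/s)$ with polynomials $p$ and $q$. Define

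$$\psi=G(s)\sin(\theta-s)-\int_s^\infty\big(F(\sigma)+G(\sigma)\big)\,d\sigma.$$

On the spiral, $\partial_s\psi=F$ and $\partial_\theta\psi=G$. Hence $\ddot\gamma+\dot\gamma+\partial\psi(\gamma)=0$, which is (2).

Each Cartesian derivative of $\psi$ is $O(s^me^{-s})$ for some $m$ as $s\to\infty$. So $\psi$ extends smoothly by zero to the closed unit disc. Multiply it by a smooth cutoff that equals one near $\{|x|\le\frac32\}$ and has compact support in $\{|x|<2\}$. Then $t\mapsto\gamma(t+e^2)$ is a bounded trajectory, and every point of the unit circle is one of its limit points.
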